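# Residual Weights Set the Exponent: Tight Adversarial Generalization Rates for GCNII on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Initial residual connections are believed to protect deep Graph Convolutional Networks (GCNs) from the accumulation of adversarial perturbations, but the theoretical evidence consists of comparisons between upper bounds. We determine their worst-case effect for GCNII in binary node classification. We assume a fixed feature dimension $d\ge2$, Frobenius-bounded weights of arbitrary width, contractive layers, and possibly directed filters with at most $\Delta$ nonzero entries per row and absolute row sums at most one. With $m$ labels, depth $L$, residual weights $\alpha,\beta\in(0,1)$ and feature attacks of radius $\varepsilon\le1/4$, the worst-case adversarial Transductive Rademacher Complexity (TRC) is, up to polylogarithmic factors in $m$,

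$$\frac{\min\{\Delta^{L/2},\,(1+\varepsilon^2m)^{\nu}\}}{\sqrt m},\qquad \nu=\frac{\log\Delta}{4\log\frac{\Delta}{(1-\alpha)(1-\beta)}}.$$

The clean exponent is therefore always $1/2$. Under attack, the complexity grows exponentially with depth even though every layer is a contraction. It then saturates at a rate whose exponent is set by the residual weights and lies strictly between $1/4$ and $1/2$. A polynomial slowdown also occurs on undirected graphs of bounded degree. In contrast, vanilla GCNs with weight norms at most one and polylogarithmic depth retain the rate $m^{-1/2+o(1)}$.

## 1 Introduction

A GCN predicts the label of a node from the features in its receptive field. Each added layer enlarges that field and gives an adversary more nodes to perturb. Deep architectures such as GCNII (Chen et al., 2020) make large receptive fields usable through an initial residual of weight $\alpha$ and an identity mapping of weight $1-\beta$. It is natural to ask how these devices affect the number of labels needed for robustness to generalize.

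Wen et al. (2025) raised this question in their study of adversarial TRC. They identified the interaction of perturbations at different nodes as the main obstacle, and proposed that the initial residual limits their cumulative effect. In their bounds, the architecture changes a coefficient in front of $\varepsilon/\sqrt m$. This coefficient essentially measures how much the network amplifies a perturbation, and it is harmless when the layers are contractions. Upper bounds alone leave open whether perturbations accumulate in any other way, and whether the initial residual really helps.

We answer both questions. The identity mapping lets many nodes jointly deliver a high-dimensional message to one target, even when each node has only two features. The statistical cost of an attack depends on how much of this message survives. Our contributions are as follows.

- We give matching upper and lower bounds, up to logarithms, on the worst-case adversarial TRC of contractive GCNII with sparse filters and fixed feature dimension. They hold at every depth, for every $\ell_r$ attack of radius at most $1/4$, and for the exact adversarial margin.
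- We show that $\alpha$ and $\beta$ enter the exponent of the robust rate, although they do not affect the clean exponent. The lower bound yields an actual gap between training and test nodes.
- We extend the slowdown to undirected graphs, and separate GCNII from vanilla GCNs by a power of $m$.

## 2 Related Work

**Adversarial generalization.** Khim & Loh (2018), Yin et al. (2019) and Awasthi et al. (2020) bound the adversarial Rademacher complexity of linear models, shallow networks or surrogate losses. Attias et al. (2022) treat finite attack sets, and Mustafa et al. (2022) discretize continuous ones at a cost that depends on their dimension. Here that dimension can be of order $d\Delta^L$. Xiao et al. (2024) obtain a square-root rate in terms of spectral and entrywise $\ell_1$ norms. The latter norm grows with the width for an identity mapping.

**Generalization analysis of GCNs.** Esser et al. (2021) and Tang & Liu (2023) study clean transductive generalization. Under attack, Wen et al. (2025) use TRC, Cao et al. (2025a) cover the perturbation set, and Cao et al. (2025b) use stability. Sun & Lin (2024) and Liang et al. (2026) give PAC-Bayesian bounds. These results are upper bounds. We know of no earlier matching lower bound for GCNII, and no robust rate whose exponent depends on its residual weights.

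**Techniques.** Our upper bound uses path norms (Neyshabur et al., 2015) and the peeling argument of Golowich et al. (2018), who also exploit low-rank approximation of weights. Our lower bound uses probabilistically checkable proofs of proximity (Ben-Sasson & Sudan, 2008; Dinur, 2007) and randomized Hadamard transforms (Ailon & Chazelle, 2009). Encoding clauses by ReLUs is familiar from hardness results for network verification (Katz et al., 2017).

## 3 Notations and Preliminaries

**Notations.** Let $\phi$ be the ReLU. Constants $c,C>0$ depend only on $d,\Delta,\alpha,\beta,\omega$. We write $A\lesssim B$ for $A\le C(\log m)^CB$.

**Preliminaries.** A graph has $n$ nodes, with features $\|x_v\|_2\le1$ in $\mathbb R^d$ and labels $y_v\in\{\pm1\}$. The training set is a uniformly random set of $m$ nodes, where $3\le m\le n/2$. A filter $G=g(A)\in\mathbb R^{n\times n}$ is *$\Delta$-sparse*, for an integer $\Delta\geq 2$, if each row has at most $\Delta$ nonzero entries and $\ell_1$ norm at most one. Random-walk matrices of graphs with out-degree at most $\Delta$ are examples.

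GCNII with $L$ propagation layers is defined by

$$H^0=\phi(XW^0),\quad Z^l=(1-\alpha)GH^{l-1}+\alpha H^0,\quad H^l=\phi(Z^lM^l),\quad f(G,X)=H^Lw,$$

where $M^l=(1-\beta)I+\beta W^l$. The class $\mathcal F$ contains all such networks, of any finite width, with $\|W^l\|_F\le\omega$ for $0\le l\le L$ and $\|w\|_2\le\omega$. Put

$$\lambda=(1-\alpha)(1-\beta),\qquad \rho=(1-\alpha)(1-\beta+\beta\omega).$$

We call the class *contractive* if $\rho<1$. For $\alpha>0$, this includes every $\omega\le1$.

For $r\in[1,\infty]$ and $\varepsilon\in[0,1/4]$, the adversarial margin at $v$ is

$$F_v(f)=\min\{y_vf(G,\widetilde X)_v:\ \|\widetilde x_u-x_u\|_r\le\varepsilon\text{ for all }u\}.$$

As in Wen et al. (2025), the attack may depend on $v$.

**Definition 3.1** (Adversarial TRC). Let $p_0=m(n-m)/n^2$. Let the $\sigma_v$ be independent, equal to each of $\pm1$ with probability $p_0$ and to $0$ otherwise. Define

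$$\mathfrak R_{m,n}(\widetilde{\mathcal F})=\frac1{np_0}\,\mathbb E\sup_{f\in\mathcal F}\sum_v\sigma_vF_v(f).$$

The next lemma follows from Corollary 1 of El-Yaniv & Pechyony (2009), applied to the ramp loss, and the contraction inequality.

**Lemma 3.2.** *Fix $\gamma>0$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\frac{|\{v\text{ test}:F_v(f)\le0\}|}{n-m}\le\frac{|\{v\text{ train}:F_v(f)<\gamma\}|}{m}+\frac{\mathfrak R_{m,n}(\widetilde{\mathcal F})}{\gamma}+C\sqrt{\frac{\log(2/\delta)}m}.$$

## 4 Main Results

### 4.1 The Rate of GCNII

Define

$$\nu(\Delta,\lambda)=\frac{\log\Delta}{4\log(\Delta/\lambda)},\qquad \Gamma(\Delta,\lambda)=\frac{\min\{\Delta^{L/2},(1+\varepsilon^2m)^{\nu(\Delta,\lambda)}\}}{\sqrt m}.$$

**Theorem 4.1.** *Fix $d,\Delta\ge2$, $\alpha,\beta\in(0,1)$ and $\omega>0$ with $\rho<1$. For all $3\le m\le n/2$, $L\ge1$, $\varepsilon\in[0,1/4]$ and $r\in[1,\infty]$,*

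$$\Gamma(\Delta,\lambda)\ \lesssim\ \sup_{G,X,y}\mathfrak R_{m,n}(\widetilde{\mathcal F})\ \lesssim\ \Gamma(\Delta,\lambda),$$

*where $G$ ranges over $\Delta$-sparse filters. The lower bound holds with the random-walk matrix of a directed graph with loops, and with features in $\{\pm e_1,\pm e_2\}$.*

The proof is given in Appendices B and C.

**Remark 4.2** (Depth). Up to logarithms, each layer multiplies the worst-case complexity by $\sqrt\Delta$ until $L$ reaches $\log(1+\varepsilon^2m)/(2\log(\Delta/\lambda))$. This happens with a normalized filter, two-dimensional features and any fixed small $\omega$. At $\varepsilon=0$ the rate is $m^{-1/2}$ at every depth.

**Remark 4.3** (Residual weights). Beyond that depth, and for $\varepsilon^2m\ge1$, the rate is $\varepsilon^{2\nu}m^{-(1/2-\nu)}$. The exponent $1/2-\nu$ increases strictly with $\alpha$, which proves a worst-case form of the benefit proposed by Wen et al. (2025, Remark 5.6). For $\Delta=10$ and $\beta=0.1$, raising $\alpha$ from $0.1$ to $0.9$ moves the exponent from about $0.27$ to about $0.38$. Decreasing $\beta$, which that remark also recommends, makes the exponent worse within the contractive regime.

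**Remark 4.4** (Earlier bounds). For $\omega\le1$, the perturbation term in Proposition 5.5 of Wen et al. (2025) is at most $\varepsilon\,\mathrm{poly}(L)/\sqrt m$. By Theorem 4.1, no term of this size bounds the excess of adversarial over clean TRC. There is no formal contradiction, because their bound also has a term proportional to $\|X\|_F/\sqrt m$, which does not decay on our graphs.

### 4.2 Tightness of the Generalization Gap

Theorem 4.1 and Lemma 3.2 show that adversarial margins generalize once they exceed $\Gamma$ by a polylogarithmic factor. The next theorem shows that they can fail to do so just below $\Gamma$. Its proof is in Appendix C.

**Theorem 4.5.** *In the setting of Theorem 4.1, suppose that $\sqrt m\,\Gamma(\Delta,\lambda)\ge C(\log m)^C$ for a sufficiently large $C$. Then there are a labeled graph with a $\Delta$-sparse filter and a margin $\gamma\gtrsim\Gamma(\Delta,\lambda)$ with the following property. For every training set of size $m$, some $f\in\mathcal F$ has $F_v(f)\ge\gamma$ on at least $9/10$ of the training nodes and $F_v(f)\le-\gamma$ on at least half of the test nodes.*

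**Remark 4.6** (Origin of the exponent). Perturbations within $j$ hops have about $\Delta^j$ degrees of freedom and cost $\sqrt{\Delta^j/m}$. A Frobenius-bounded matrix is small outside a few directions, so high-dimensional information from farther away must travel along the identity mapping. It arrives with amplitude $\varepsilon\lambda^j$ and costs $(\varepsilon^2\lambda^{2j}/m)^{1/4}$. Balancing these costs gives $\Gamma$.

For the lower bound, the weights store a table of about $m$ bits. The adversary uses $\Delta^j$ distant nodes to write a proof that a given entry equals one, and the last layer checks that proof.

## 5 Generalization Gap for Other Filters and Architectures

**Undirected graphs.** For a graph of maximum degree at most $2\Delta$ with Laplacian $\mathcal L$, the filter $I-\mathcal L/(2\Delta)$ is symmetric, doubly stochastic and $2\Delta$-sparse.

**Proposition 5.1.** *In the setting of Theorem 4.1, the worst-case adversarial TRC over these filters satisfies*

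$$\Gamma(\Delta,\lambda/2)\lesssim\sup\mathfrak R_{m,n}(\widetilde{\mathcal F})\lesssim\Gamma(2\Delta,\lambda).$$

The proof is in Appendix C. Thus maximum degree four already permits a polynomial slowdown.

**Vanilla GCN.** Consider the networks $G\phi(\cdots\phi(GXW^1)\cdots)W^L$ with scalar output, arbitrary width and $\|W^l\|_F\le1$.

**Proposition 5.2.** *For fixed $d$ and $\Delta$, on every $\Delta$-sparse filter, the adversarial TRC of this class is at most $CL^Ce^{C\sqrt{\log m}}/\sqrt m$.*

**Remark 5.3.** The proof is in Appendix B. For fixed $\varepsilon>0$, $\omega=1$ and $L=\lceil\log m\rceil$, the worst-case complexity of GCNII therefore exceeds that of the vanilla GCN by a power of $m$. The identity mapping causes this loss, and the initial residual reduces it.

## 6 Conclusion

We determined the worst-case robust generalization rate of contractive GCNII with sparse filters and fixed feature dimension. Controlling the amplification of perturbations does not preserve the clean rate, because their effective dimension can still grow during propagation. The residual weights govern this growth and hence the exponent. The exact exponent for undirected graphs remains open.

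## A Tools

We write $\mathcal N_2$ and $\mathcal N_\infty$ for covering numbers in the Euclidean and supremum norms. Auxiliary symbols are local to each appendix.

**Lemma A.1** (Vershynin, 2018, Chapter 7). *The Gaussian width $\mathsf w(K)=\mathbb E\sup_{z\in K}\langle g,z\rangle$ is monotone and additive under Minkowski sums. A $c$-Lipschitz map increases it by at most a factor $c$. Moreover, $\log\mathcal N_2(K,\eta)\le C\mathsf w(K)^2/\eta^2$.*

**Lemma A.2** (Rudelson & Vershynin, 2006, Theorem 4.4). *Let $\mathcal Q$ be a class of functions bounded by one on a finite set $T$. For $0<a<1$ and $0<\eta<1/2$,*

$$\log\mathcal N_\infty(\mathcal Q,\eta)\le C\big(1+\mathrm{fat}_{ca\eta}(\mathcal Q)\big)\log(2|T|/\eta)\log^a(4|T|).$$

**Lemma A.3.** *There is an absolute $c_0\in(0,1]$ such that the following holds for every $k\ge2$. There is a formula with $J\le Ck\log^Ck$ clauses of three literals each, on row, column and proof variables. Each $\zeta\in\{0,1\}^k$ determines an assignment to the row variables, and each $j\in[k]$ determines one to the column variables. Under these assignments:*

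- *if $\zeta_j=1$, some assignment to the proof variables satisfies all clauses;*
- *if $\zeta_j=0$, every assignment to the proof variables violates at least $c_0J$ clauses.*

*Proof.* We use the quasilinear assignment tester of Dinur (2007); see also Goldreich & Meir (2007). It converts a circuit of size $S$ into $S\,\mathrm{polylog}\,S$ constraints, each on $O(1)$ input or auxiliary bits. Accepted inputs extend to satisfying assignments. For an input at relative distance $\delta$ from all accepted inputs, every extension violates an $\Omega(\delta)$ fraction of the constraints.

Let $\mathrm{Enc}$ be a systematic binary code of constant rate and relative distance, with encoding circuits of size $O(k)$ (Spielman, 1996). Apply the tester to the circuit that accepts two words when both are codewords and their messages share a one. Assign $\mathrm{Enc}(\zeta)$ to the first word and $\mathrm{Enc}(e_j)$ to the second. If $\zeta_j=0$, this input is at constant relative distance from every accepted input. Finally, express each constraint by $O(1)$ clauses, using private auxiliary variables and repeating literals if needed. $\square$

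## B Proofs of Theorem 4.1 [Upper Bound] and Proposition 5.2

In this appendix we allow $\alpha\in[0,1)$, $\beta\in(0,1]$ and $\rho\le1$. We also allow a different $\Delta$-sparse filter in each layer, and suppress its layer index. Write $A\lessapprox B$ for $A\le C(L+\log m)^CB$. All precisions $\eta\in(0,1]$ below satisfy $\log(1/\eta)\lessapprox1$.

**Proposition B.1.** *Fix integers $0\le j\le L$ and $1\le D\le m$. Put $\lambda_D=\lambda+(1-\alpha)\beta\omega/\sqrt D$. Let $E=\varepsilon\lambda_D^j$ if $j<L$, and $E=0$ if $j=L$. Then*

$$\mathfrak R_{m,n}(\widetilde{\mathcal F})\lessapprox\sqrt{D\Delta^j/m}+\sqrt E\,m^{-1/4}.$$

**Attack patterns.** Let $\Omega_0(v)$ be the attack ball around $x_v$, and set

$$\Omega_l(v)=\Omega_0(v)\times\prod_{u:G_{vu}\ne0}\Omega_{l-1}(u).$$

Put $h^0(x)=\phi(xW^0)$. For a pattern $\xi=(x,(\xi_u)_u)\in\Omega_l(v)$, define

$$z^l(\xi)=(1-\alpha)\sum_uG_{vu}h^{l-1}(\xi_u)+\alpha h^0(x),\qquad h^l(\xi)=\phi(z^l(\xi)M^l),$$

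and let $f(\xi)=h^L(\xi)w$. Every attack induces a pattern at $v$, independently of $f$. Hence

$$|F_v(f)-F_v(f')|\le\sup_{\xi\in\Omega_L(v)}|f(\xi)-f'(\xi)|.\tag{1}$$

**Path weights.** The entrywise absolute value $|M^l|$ has operator norm at most $1-\beta+\beta\omega$. With $B=1+\sqrt d$, which bounds all perturbed features, define

$$a^0_t=B\|W^0_{*t}\|_2,\quad a^l=((1-\alpha)a^{l-1}+\alpha a^0)|M^l|,\qquad b^L=|w|,\quad b^{l-1}=(1-\alpha)|M^l|b^l.$$

Then $0\le h^l_t\le a^l_t$ and $\|b^l\|_2\le\omega$. Also $\|a^l\|_2\le\rho\|a^{l-1}\|_2+C$, so $\|a^l\|_2\lessapprox1$. Define the pseudometric

$$\mathsf d_f^l(\xi,\xi')=\sum_tb_t^l|h_t^l(\xi)-h_t^l(\xi')|\le\omega\|h^l(\xi)-h^l(\xi')\|_2.$$

We have $|f(\xi)-f(\xi')|\le\mathsf d^L_f(\xi,\xi')$. For two patterns at the same node, the definition of $b^{l-1}$ gives

$$\mathsf d_f^l(\xi,\xi')\le\max_u\mathsf d_f^{l-1}(\xi_u,\xi'_u)+C\|x-x'\|_2.\tag{2}$$

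**Lemma B.2** (Fixed patterns). *Let $\mathcal Q$ be either $\{f:f\in\mathcal F\}$ on patterns or $\{\mathsf d_f^l:f\in\mathcal F\}$ on pairs of patterns. On every finite set $T$ with $\log\log(16|T|)\lessapprox1$,*

$$\log\mathcal N_\infty(\mathcal Q|_T,\eta)\lessapprox\eta^{-2}\log(2|T|).$$

*Proof.* Let $\mathcal P_0=\{x\mapsto\phi(\langle x,\theta\rangle):\|\theta\|_2\le1/B\}$. Let $\mathcal P_l$ consist of the functions

$$\phi\Big(\sum_sc_s\sum_uG_{vu}\psi_s(\xi_u)+\sum_sc'_s\psi'_s(x)\Big),$$

with $\psi_s\in\mathcal P_{l-1}$, $\psi_s'\in\mathcal P_0$ and $\|c\|_1+\|c'\|_1\le1$. By induction, $h^l_t\in a^l_t\mathcal P_l$.

Let the $\epsilon_i$ be uniform signs and fix $\tau>0$. Let $\Phi_l$ be the supremum, over lists of at most $N$ patterns, of

$$\mathbb E\exp\Big(\tau\sup_{\psi\in\mathcal P_l}\Big|\sum_i\epsilon_i\psi(\xi_i)\Big|\Big).$$

Symmetry and contraction (Ledoux & Talagrand, 1991, (4.20)) remove the absolute value and the outer ReLU at the cost of a factor two. Optimizing over $(c,c')$ leaves either one aggregated function from $\mathcal P_{l-1}$ or one function from $\mathcal P_0$. An aggregation is the expectation of a signed evaluation at a random child, or of zero. Jensen's inequality therefore gives $\Phi_l\le2(\Phi_{l-1}+\Phi_0)$, and so $\Phi_l\le3\cdot2^l\Phi_0$.

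Contraction and bounded differences give $\Phi_0\le2\exp(\tau\sqrt N+\tau^2N/2)$. Taking $\tau=\sqrt{(l+1)/N}$ yields

$$\mathbb E\sup_{\psi\in\mathcal P_l}\Big|\sum_i\epsilon_i\psi(\xi_i)\Big|\le C\sqrt{(l+1)N}.$$

Each $f$ is a linear combination of members of $\mathcal P_L$. Each $\mathsf d^l_f$ is a nonnegative combination of functions $|\psi(\xi)-\psi(\xi')|$ with $\psi\in\mathcal P_l$. In both cases the coefficients have total mass $\lessapprox1$. After one more contraction, $\mathcal Q$ has unnormalized Rademacher complexity $\lessapprox\sqrt N$ on any $N$ points. Thus $\mathrm{fat}_\gamma(\mathcal Q)\lessapprox\gamma^{-2}$ for all $\gamma>0$. Rescale $\mathcal Q$ and apply Lemma A.2 with $a=1/\log\log(16|T|)$. $\square$

**Lemma B.3** (Reachable states). *For every $f$, $v$ and $l\le L$, the set $K_l(v)=h^l(\Omega_l(v))$ satisfies*

$$\log\mathcal N_2(K_l(v),\eta)\lessapprox k(\eta):=D\Delta^j+E^2/\eta^2.$$

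*Proof.* Lemma A.1 gives $\mathsf w(K_0(v))\le C\varepsilon$ and $\mathsf w(K_i(v))\le\rho\max_u\mathsf w(K_{i-1}(u))+C\varepsilon$. So all these widths are $\lessapprox\varepsilon$.

Let $l_0=\max\{l-j,0\}$. For $l_0\le i\le l$, we cover every $K_i(v)$ by at most $N_i$ sets of width at most $w_i$. If $l_0=0$, an $\eta$-net of the attack ball gives $\log N_0\lessapprox1$ and $w_0\le C\eta$. If $l_0>0$, then $j<L$, and we take $N_{l_0}=1$ and $w_{l_0}\lessapprox\varepsilon$.

For the step to level $i$, choose one covering set for each child and an $\eta$-ball for $x$. The resulting set of vectors $z^i$ has width at most $(1-\alpha)w_{i-1}+C\eta$. By singular value decomposition, write

$$W^i=W'+W'',\qquad \operatorname{rank}W'\le D,\qquad \|W''\|_{\rm op}\le\omega/\sqrt D.$$

Subdivide the set so that, on each part, $z^iW'$ lies in a ball of radius $\eta/\sqrt D$ in a subspace of dimension at most $D$. Since $\|z^i\|_2\lessapprox1$, the logarithm of the number of parts is $\lessapprox D$. On each part,

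$$z^iM^i=z^i\big((1-\beta)I+\beta W''\big)+\beta z^iW',$$

and the last summand ranges over a set of width at most $\eta$. The ReLU does not increase width. Therefore

$$w_i\le\lambda_Dw_{i-1}+C\eta,\qquad \log N_i-\Delta\log N_{i-1}\lessapprox D.$$

Since $\lambda_D\le\rho\le1$, we obtain $w_l\lessapprox E+\eta$ and $\log N_l\lessapprox D\Delta^j$. Apply the covering bound of Lemma A.1 to each set. $\square$

Lemma B.3 gives a net that depends on the network. The next step makes one net serve many networks, by first covering their pseudometrics.

**Lemma B.4.** *For every set $S$ of at most $m^2$ nodes and every $\gamma\in[1/m,1]$,*

$$\log\mathcal N_\infty\big(\{(F_v(f))_{v\in S}:f\in\mathcal F\},\gamma\big)\lessapprox k(\gamma)/\gamma^2.$$

*Proof.* Put $\eta=\gamma/(8L+10)$ and $k=k(\eta)$. Let $V_L=S$, and let $V_{l-1}$ be the union of the supports of the rows indexed by $V_l$. Then $\log(1+|V_l|)\lessapprox1$.

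We construct successively finer partitions of the set of weights. At stage $l$, every cell will have maps $\pi_v:\Omega_l(v)\to\Omega_l(v)$, for $v\in V_l$, such that

$$\log|\operatorname{range}\pi_v|\lessapprox k,\qquad \mathsf d_f^l(\xi,\pi_v\xi)\le4(l+1)\eta\tag{3}$$

for all $\xi$ and all $f$ in the cell. At stage zero, use one cell and a $c\eta$-net of each attack ball.

Fix a cell of stage $l-1$. In a pattern at $v\in V_l$, round $x$ to a $c\eta$-net and apply the existing maps to the children. By (2), the error is at most $(4l+1)\eta$. The rounded patterns lie in a set $T_v$ with $\log|T_v|\lessapprox k$.

Using Lemma B.2, split the cell so that within each subcell all pseudometrics $\mathsf d_f^l$ agree to within $2\eta$ on $\bigcup_vT_v\times T_v$. The logarithm of the number of subcells is $\lessapprox k/\eta^2$.

Choose a network $f_0$ in each subcell, and round $T_v$ to a maximal $\eta$-separated subset for $\mathsf d^l_{f_0}$. This adds error at most $3\eta$ for every network in the subcell. By Lemma B.3, the subset has log-cardinality $\lessapprox k$. This bound does not involve the earlier ranges, so its implied factor does not grow from stage to stage. This proves (3).

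After stage $L$, use Lemma B.2 once more to make the outputs agree to within $2\eta$ on the ranges of the $\pi_v$. Two networks in a final cell then differ by at most $8(L+1)\eta+2\eta=\gamma$ on every pattern at every $v\in S$. Sum the costs of the $L+1$ refinements and apply (1). $\square$

*Proof of Proposition B.1.* Condition on the support $S$ of $\sigma$. We have $\mathbb E|S|=2np_0$, $m/2\le np_0\le m$ and $\mathbb E|S|^2\le6m^2$. Since $|F_v|\lessapprox1$, the event $|S|>m^2$ contributes $\lessapprox1/m$ to the TRC. Otherwise Lemma B.4 applies. Dudley's entropy integral, truncated at $\gamma_0\in[1/m,1]$, gives

$$\mathfrak R_{m,n}(\widetilde{\mathcal F})\lessapprox\gamma_0+\frac{\sqrt{D\Delta^j}+E/\gamma_0}{\sqrt m}.$$

Take $\gamma_0=\max\{1/m,\sqrt E\,m^{-1/4}\}$. $\square$

*Proof of the upper bound in Theorem 4.1.* Since $\rho<1$, hidden states are bounded by a constant, and we may assume that $m$ is large. Let $L_0=\lceil\log m/\log(1/\rho)\rceil$. If $L>L_0$, replacing $H^{L-L_0}$ by zero changes every attacked output by at most $C/m$. The result is a network of depth $L_0$ whose first filter is zero. As $\Gamma$ is nondecreasing in $L$, we may assume $L\le L_0$.

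Let $j_*$ be the least nonnegative integer with $(\Delta/\lambda)^{j_*}\ge\varepsilon\sqrt m$. Take $j=\min\{j_*,L\}$ and $D=(j+1)^2$. Then $\lambda_D^j\le C\lambda^j$, so $E/\sqrt m\le C\Delta^j/m$. Proposition B.1 gives $\mathfrak R_{m,n}(\widetilde{\mathcal F})\lesssim\sqrt{\Delta^j/m}$. Finally, $\Delta^{j_*}\le\Delta(1+\varepsilon^2m)^{2\nu}$. $\square$

*Proof of Proposition 5.2.* Use $z=\phi(z)-\phi(-z)$ at the input and output. This shows that every vanilla network, divided by $4\sqrt d$, belongs to $\mathcal F$ with $\alpha=0$ and $\beta=\omega=1$. In this case $\lambda_D=D^{-1/2}$. For large $m$, apply Proposition B.1 with $j=\min\{L,\lceil\sqrt{\log m}\rceil\}$ and $D=\lceil e^{\sqrt{\log m}}\rceil$. Then $E\le m^{-1/2}$ and $D\Delta^j\le e^{C\sqrt{\log m}}$. Bounded $m$ is absorbed in the constant. $\square$

## C Proofs of Theorem 4.1 [Lower Bound], Theorem 4.5 and Proposition 5.1

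All labels in this appendix are $+1$.

### C.1 Timed Graphs

In a *timed graph*, each node $v$ has an integer time $t(v)$ and at most $\Delta$ children, all of time $t(v)-1$. We use two filters.

- The directed filter puts weight $p=1/\Delta$ on each child.
- The symmetric filter puts weight $p=1/(2\Delta)$ on each child and each parent. It is used only when every node has at most $\Delta$ parents.

In both cases the diagonal makes the row sums equal to one. These filters have the forms required by Theorem 4.1 and Proposition 5.1, respectively.

*Proof sources* have feature $e_1$, *memory sources* have feature $e_2$, and *flags* have feature $-e_1$. These nodes are childless. All other nodes have feature $-e_2$. Under any attack, the quantity

$$\phi\big(\phi(\widetilde x_1)-|\widetilde x_2|\big)$$

lies in $[1/2,5/4]$ at a proof source and vanishes elsewhere. Here the subscripts denote coordinates. We call it the source's *amplitude*, and define the amplitudes of memory sources and flags symmetrically.

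**Reading amplitudes.** Let $H^0$ have four nonzero input coordinates, $\frac\omega2\phi(\pm\widetilde x_1)$ and $\frac\omega2\phi(\pm\widetilde x_2)$. The corresponding columns of all later $W^l$ are zero, so $H^l_{\rm in}=(1-\beta)Z^l_{\rm in}$.

The remaining coordinates form two disjoint *modules*, one for each source type. Each module uses Frobenius norm at most $\omega/2$ per layer. A *fresh* coordinate has never been written and is identically zero. A *discarded* coordinate is never read again.

All sources of a module have the same time $t_0\ge2$. At layer $t_0-1$, copy a fixed multiple of $Z_{\rm in}$ into four fresh coordinates. They then hold a fixed multiple of $H_{\rm in}^{t_0-1}$. Hence

$$\alpha H^0_{\rm in}=Z^{t_0}_{\rm in}-(1-\alpha)GH^{t_0-1}_{\rm in}$$

is a fixed linear function of $Z^{t_0}$. Layer $t_0$ can therefore write, at every node, a constant multiple of its source amplitude for this module and of its flag amplitude.

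Layer $t_0+1$ aggregates this pair into $(\mathsf y_1,\mathsf y_2)$ and writes a constant multiple of

$$\big(\phi(\mathsf y_1-3\mathsf y_2),\ \phi(\mathsf y_1)\big)\tag{4}$$

into fresh coordinates. The module then discards its older coordinates and never reads the input coordinates again.

**Later layers.** Expression (4) vanishes unless the node's row contains a source of the module. By induction, after layer $l\ge t_0+1$ the module's retained coordinates vanish at all nodes of time greater than $l$.

Define the *state* of $v$ to be its retained coordinates after layer $t(v)$. If $t(v)\ge t_0+2$, loops and parents contribute nothing to this state, which therefore equals

$$\phi(\lambda p\,\mathsf y+\mathsf yV).\tag{5}$$

Here $\mathsf y$ is the sum of the children's states, padded with fresh zeros. The matrix $V$ is common to the layer, and is arbitrary subject to $\|V\|_F\le\mu:=(1-\alpha)\beta p\omega/2$. A node of time greater than $t_0$ with no source of the module among its descendants has state zero in that module.

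### C.2 From Two Features to Many Channels

Let $s=\lceil\log_2(64m)\rceil$. For $q,u\in\{0,1\}^s$, write $\chi_q(u)=(-1)^{\langle q,u\rangle}$.

**Lemma C.1.** *There are $\ell=O(\log s)$ and $c_1,c_2\ge s^{-C}$ with the following property. Given a source of time $t_0$ and an address $u\in\{0,1\}^s$, one can attach $s^{O(1)}$ nodes, including an output of time $t_0+\ell$. Let $\Psi_1,\dots,\Psi_N$ each be a sum of three terms from $\{0\}\cup\{\pm\chi_q\}_q$. Then there are weights, common to all sources and addresses, under which every output has state*

$$b\left(c_1,\ \frac{c_2}{\sqrt N}\big(3+\Psi_t(u)\big)_{t\le N}\right)$$

*under every attack, where $b$ is the amplitude of its source.*

*The attached graph does not depend on $N$ or the $\Psi_t$, and $c_2$ may be decreased freely. A source may serve several addresses. If it serves at most two, no node has more than two parents.*

*Proof.* Put $R=(3s+3)^3$. We describe states up to positive factors that are common to a layer.

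*Step 1: integer vectors.* Add a flag of time $t_0$. Add a node whose only child is the source, and a node whose children are the source and the flag. By (4), their states are $(b,b)$ and $(0,b)$.

Copy these states along binary trees, using $V=0$, to obtain $s^{O(1)}$ copies, enough for two outputs. Any further outputs reuse the copies. All later nodes form binary trees with these copies as leaves. With $V=0$, such a tree sums up to $2^i$ states in $i$ layers.

Summing $i$ copies of the first state and $R-i$ of the second gives $b(i,R)$, for any $i\in[R]$. One layer maps this to $(b\phi(i-j))_{j=0}^{R+1}$ in fresh coordinates. Another maps it to $be_i$, because

$$\phi(i-j+1)-2\phi(i-j)+\phi(i-j-1)=\mathbf 1\{i=j\}.$$

Summing at most $R^2$ such states gives $b$ times any prescribed nonzero vector in $\{0,\dots,R\}^R$. This takes $O(\log s)$ layers. Only $O(1)$ of them have $V\ne0$, and scaling those to norm at most $\mu$ loses a factor $s^{O(1)}$.

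*Step 2: Walsh functions.* Write $\Psi_t=\sum_{i=1}^3e_{ti}\chi_{q_{ti}}$ with $e_{ti}\in\{-1,0,1\}$, and set

$$z_t(u)=\sum_{i=1}^3(3s+3)^{i-1}\big(\langle q_{ti},u\rangle+(s+1)(e_{ti}+1)\big)\in\{0,\dots,R-1\}.$$

This is affine in $u$, and its digits in base $3s+3$ determine $\Psi_t(u)$. Hence $3+\Psi_t(u)=\psi(z_t(u))$ for a fixed function $\psi$ with values in $\{0,\dots,6\}$.

Put $\psi(-1)=\psi(-2)=0$ and

$$n_j=12+\psi(j)-2\psi(j-1)+\psi(j-2)\in\{0,\dots,24\}.$$

For $z\in\{-2,\dots,R-1\}$,

$$\sum_{j=0}^{R-1}n_j\phi(z-j+1)=\psi(z)+6(z+1)(z+2),\tag{6}$$

since both sides vanish at $-2$ and $-1$ and have the same second differences.

For each $j$, create $n_j$ nodes with state $b(1,j,u,u\otimes u)$. In the next layer, retain these coordinates and write $c'b\,\phi(z_t(u)-j+1)/\sqrt N$ into $N$ fresh ones. Then sum all these nodes.

The quadratic term in (6), multiplied by $b$, is linear in the retained coordinates $b(1,u,u\otimes u)$. One more layer of the form (5) subtracts it and leaves the nonnegative term $\psi(z_t(u))$. The two matrices $V$ used in this step have $N$ nonzero columns at most, each of norm at most $c's^{O(1)}/\sqrt N$. Both are admissible whenever $c'\le s^{-C}$. Keep the first coordinate and the $N$ new ones. The value $c_2$ is proportional to $c'$, while $c_1$ does not depend on it. $\square$

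From now on, take $c_2\le\mu c_1/3$, still with $c_2\gtrsim1$.

### C.3 A ReLU Verifier

Fix $a>0$. In Lemma A.3, represent true and false by $a$ and $-a$, and let the proof variables take arbitrary real values $\pi$. For a clause whose literals have values $\xi_1,\xi_2,\xi_3$, define

$$P=\phi(-\xi_1-\xi_2-\xi_3-a)+\sum_{i=1}^3\big||\xi_i|-a\big|,\qquad \Phi=\frac1J\sum_{\rm clauses}(P-c_0a).$$

A satisfied clause with values in $\{\pm a\}$ has $P=0$. If all $\xi_i\le0$, then $P\ge2a$. Rounding $\pi$ by sign therefore shows that

$$\zeta_j=0\ \Longrightarrow\ \Phi\ge c_0a\text{ for all }\pi.\tag{7}$$

If $\zeta_j=1$, a satisfying proof with values $\pm a$ gives $\Phi=-c_0a$.

The identity

$$\big||\xi|-a\big|=a+2\phi(\xi-a)+2\phi(-\xi-a)-\phi(\xi)-\phi(-\xi)$$

lets us write $\Phi=J^{-1}\sum_{t=1}^No_t\phi(A_t)$, with $N=14J$ and $|o_t|\le3$. Here

$$A_t=U_t(\pi)+a\big(T^{\rm row}_t(\zeta)+T^{\rm col}_t(j)\big),\tag{8}$$

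where $U_t$ is a signed sum of at most three proof variables and $|T_t^{\rm row}|,|T_t^{\rm col}|\le4$.

### C.4 Shattering

Let $\lambda_*=\lambda p\Delta$. This is $\lambda$ for the directed filter and $\lambda/2$ for the symmetric one. Write $\Gamma_*=\Gamma(\Delta,\lambda_*)$.

**Lemma C.2.** *Suppose that $\sqrt m\,\Gamma_*\ge C(\log m)^C$ for a sufficiently large $C$. Then there are $\gamma\gtrsim\Gamma_*$ and a graph with a set of target nodes, divided into classes of size at most $1+n/(8m)$, with the following property. For every marking of the classes, some $f\in\mathcal F$ has $F_v(f)$ constant on each class, at most $-\gamma$ on marked classes, and at least $\gamma$ on the others.*

*For the directed filter, all but at most $m/10$ nodes are targets. For the symmetric filter, $\gtrsim n$ nodes are targets.*

*Proof.* **Parameters.** The hypothesis forces $m$ to be large and $\varepsilon^2m\ge1$. Set

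$$h=\min\left\{L-\ell-4,\ \left\lfloor\frac{\log(\varepsilon^2m)}{2\log(\Delta/\lambda_*)}\right\rfloor\right\}.$$

Since $\ell=O(\log\log m)$, we have $h\ge1$ and

$$m\Gamma_*^2\lesssim\Delta^h\le\sqrt m,\qquad \varepsilon(\lambda_*/\sqrt\Delta)^h\ge\sqrt{\Delta^h/m}.\tag{9}$$

Let $K$ be the largest power of two not exceeding $\Delta^h$. Choose $k\le K$ with $k\gtrsim K$ so that Lemma A.3 gives $3J<K$. Put $I=\lceil8m/k\rceil$, and let $M$ be the least power of two exceeding $I+k$. Then $M\le36m/k$.

We use two binary address cubes, of sizes $K$ and $M$, padded with zeros to length $s$. Give the proof variables distinct nonzero addresses in the first cube. Give the rows $i\in[I]$ and columns $j\in[k]$ distinct nonzero addresses in the second.

**The directed graph.** For each address $u$ in the first cube, take a separate proof source, with an output of time $L-2-h$ as in Lemma C.1. These sources have time at least two. Sum the outputs by a $\Delta$-ary tree of height $h$, whose root has time $L-2$.

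One memory source serves all row and column addresses, with outputs of time $L-2$. At time $L-1$, add for each $j$ a node whose children are the root and output $j$. Also add for each $i$ a node whose child is output $i$. A target of class $(i,j)$ has time $L$ and has these two nodes as children.

The number of non-target nodes is $\lesssim K+I\lesssim\sqrt m+m/k$. By (9), this is at most $m/10$ when $C$ is large. Distribute all remaining nodes evenly among the $Ik\ge8m$ classes.

**The weights.** Encode the marking by strings $\zeta^i\in\{0,1\}^k$, with $\zeta^i_j=1$ when $(i,j)$ is marked. For each marked class, fix a satisfying proof $(\theta_q^{ij})_q$ with entries $\pm1$. By Hoeffding's inequality and a union bound, there are signs $\epsilon_q$ such that

$$\Big|K^{-1/2}\sum_q\epsilon_q\theta^{ij}_q\chi_q(u)\Big|\le\Lambda:=\sqrt{2\log(4KIk)}\tag{10}$$

for all $u$ and all marked classes.

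In the proof module, use $\Psi_t(u)=U_t\big((\epsilon_q\chi_q(u))_q\big)$. Given an attack with amplitudes $b_u$, put

$$S=\sum_ub_u,\qquad \pi_q=\epsilon_qK^{-1/2}\sum_ub_u\chi_q(u).$$

With $V=0$ along the tree, the root has state

$$(\lambda p)^h\left(c_1S,\ \frac{c_2}{\sqrt N}\big(3S+\sqrt K\,U_t(\pi)\big)_{t\le N}\right).\tag{11}$$

In the memory module, use the $M$ Walsh functions of the second cube. Define $T_t(u)$ to be $T_t^{\rm row}(\zeta^i)$ at the address of row $i$, to be $T_t^{\rm col}(j)$ at that of column $j$, and to be zero elsewhere. Let $\widehat T_t(q)=M^{-1/2}\sum_uT_t(u)\chi_q(u)$. Since $T_t(0)=0$, Fourier inversion and Parseval's identity give

$$\frac1{\sqrt M}\sum_q\widehat T_t(q)\big(3+\chi_q(u)\big)=T_t(u),\qquad \|\widehat T_t\|_2\le4\sqrt M.\tag{12}$$

Use $V=0$ at layer $L-1$. At a target, $\mathsf y$ is then $\lambda p$ times the sum of the root, row and column states. Define

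$$\tau=(\lambda p)^{h+2}c_2\sqrt K,\qquad a_0=\min\left\{\frac\varepsilon\Lambda,\ \frac{\mu\lambda pc_2}{4\tau\sqrt M}\right\}.$$

The last layer writes into the $N$ wide coordinates of the proof module. Column $t$ of its matrix $V$ has two parts.

- The entry $-3\lambda pc_2/(c_1\sqrt N)$ reads the first coordinate of (11) and cancels the term $3S$.
- The vector $\tau a_0\widehat T_t/(\lambda pc_2\sqrt N)$ reads the wide memory coordinates.

Each part has total Frobenius norm at most $\mu$, so $\|W^L\|_F\le\omega$.

Let $b_*$ be the memory amplitude and put $a=a_0b_*$. By (5), (8), (11) and (12), coordinate $t$ at the target equals $\tau\phi(A_t)/\sqrt N$. The readout $w_t=\omega o_t/(3\sqrt N)$, extended by zeros, has norm at most $\omega$. Under every attack it gives

$$f(G,\widetilde X)_v=\omega\tau\Phi/42.\tag{13}$$

**The margin.** Put $\gamma=\omega\tau c_0a_0/84$. On an unmarked class, (7) and $b_*\ge1/2$ give $F_v(f)\ge\gamma$.

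On a marked class, perturb proof source $u$ by $\delta_ue_1$, where

$$\delta_u=a_0K^{-1/2}\sum_q\epsilon_q\theta_q^{ij}\chi_q(u),$$

and leave all other nodes unchanged. By (10), this attack is admissible for every $r$. We have $b_u=1+\delta_u$ and $b_*=1$. Because proof addresses are nonzero, orthogonality gives $\pi_q=a_0\theta_q^{ij}$. Hence $\Phi=-c_0a_0$ and $F_v(f)\le-\gamma$.

By (13), $F_v(f)$ depends only on the class of $v$. By (9),

$$\gamma\gtrsim\min\big\{\varepsilon(\lambda_*/\sqrt\Delta)^h,\ M^{-1/2}\big\}\gtrsim\sqrt{\Delta^h/m}\gtrsim\Gamma_*.$$

**The symmetric graph.** Replace the summation tree by a butterfly with nodes $(i,z)$, where $0\le i\le h$ and $z\in[\Delta]^h$. The children of $(i,z)$ are the nodes $(i-1,z')$ for which $z'$ agrees with $z$ outside position $i$. Place the $K$ proof outputs at level zero, and fill the other positions there with childless nodes of feature $-e_2$. Each top node has exactly one descending path to each bottom node, so all $\Delta^h$ top nodes have state (11).

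Let each top node serve one target. That target has its own two nodes of time $L-1$, and its own memory source serving its row and column addresses. Every node now has at most $\Delta$ parents. This block has $\Delta^h$ targets and $\lesssim\Delta^h$ nodes.

Take as many disjoint blocks as fit into $n$ nodes and leave the rest isolated. There are $\gtrsim n$ targets, which we assign evenly to the classes. Formula (13) and the margin argument are unchanged. $\square$

### C.5 Completion of the Proofs

*Proof of the lower bounds in Theorem 4.1 and Proposition 5.1.* Suppose first that Lemma C.2 applies. Mark the classes on which $\sum_v\sigma_v<0$. The chosen network depends only on the signs at targets, so the other nodes contribute zero in expectation.

A class of size $z\le1+n/(8m)$ has exactly one nonzero sign with probability

$$2p_0z(1-2p_0)^{z-1}\ge\tfrac32p_0z.$$

If there are $n_T$ targets, it follows that

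$$\mathfrak R_{m,n}(\widetilde{\mathcal F})\ge\frac\gamma{np_0}\sum_{\text{classes }\mathcal C}\mathbb E\Big|\sum_{v\in\mathcal C}\sigma_v\Big|\ge\frac{3\gamma n_T}{2n}\gtrsim\Gamma_*.$$

If the lemma does not apply, then $\Gamma_*\lesssim m^{-1/2}$. Take the identity filter, all features equal to $e_1$, width one, $W^0=\omega e_1$, $W^l=0$ for $l\ge1$, and $w=\pm\omega$. The initial residual keeps $H^L\ge\frac34\alpha(1-\beta)\omega$ under every attack. The two margin vectors are constant and have opposite signs. Hence the TRC is at least $c\,\mathbb E|\sum_v\sigma_v|/(np_0)\ge c'/\sqrt m$, by comparing second and fourth moments.

The upper bound in Proposition 5.1 is Theorem 4.1 with $2\Delta$ in place of $\Delta$. $\square$

*Proof of Theorem 4.5.* Use the directed graph of Lemma C.2, and mark exactly the classes containing no training node. Every training target has margin at least $\gamma$, and at most $m/10$ nodes are not targets. At most $m\cdot n/(8m)=n/8$ test targets share a class with a training node. All other test targets have margin at most $-\gamma$. Finally, $m/10+n/8<(n-m)/2$. $\square$

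## D Limitations

The results are worst-case statements about uniform generalization over a norm-bounded class. They do not show that a particular training algorithm selects the networks of Theorem 4.5, and we report no experiments. The constants and logarithmic powers depend on $d,\Delta,\alpha,\beta,\omega$ and have not been optimized. We treat binary labels, feature attacks and residual weights that are constant across layers. The matching lower bound uses directed graphs, and the two exponents in Proposition 5.1 do not coincide.
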